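\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{An Aperiodic Kalman--Ho--Narendra Theorem and Exact Output Regulation Conditions for Single-Output and Generic Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
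\maketitle

\begin{abstract}
This paper asks when a linear time-invariant plant can be robustly regulated from error samples whose spacing varies arbitrarily in a window $[T_1,T_2]$, $T_1>0$. We prove that if no constant period in the window is pathological in the sense of Kalman, Ho and Narendra, then an observable pair stays uniformly observable along all such sampling sequences, even below the Nyquist rate. It follows that, for all single-output plants, all stable plants and generic multi-output plants, regulation is possible under aperiodic sampling if and only if it is possible for each constant period in the window. This is a finite spectral test. When it is passed, one explicit hybrid regulator solves the problem. Its gain is computed from the past sampling instants and its design does not involve the window. A two-output example shows that genericity cannot be dropped. The proofs rest on a summation identity for nonnegative functions. Given a positive guard band, the same identity extends the bandpass and multiband sampling theorems to aperiodic sampling, with explicit constants.
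\end{abstract}

\section{Introduction}
In output regulation, a feedback controller has to stabilize a plant and drive an error to zero in spite of references and disturbances produced by an exosystem. When the error is measured continuously, it is known exactly when this can be done robustly: the plant must be stabilizable, detectable and non-resonant with the exosystem \cite{Davison,FW}. When it is sampled with a constant period $h$, it is enough to add the condition of Kalman, Ho and Narendra \cite{KHN} that $h$ is not \emph{pathological}, that is, no two eigenvalues of the plant and the exosystem differ by a nonzero integer multiple of $2\pi i/h$ \cite{LM,WMK}. This excludes only a discrete set of periods.

Much less is known when the intersampling times vary arbitrarily in a window $[T_1,T_2]$. Emulation requires a small $T_2$ \cite{APW}. Basu, Ferrante and Yoon \cite{BFY}, whose setting we adopt, obtain asymptotic regulation with hybrid regulators whenever certain matrix inequalities are feasible; see \cite{BFF} for Poisson sampling. These conditions are sufficient, and they do not tell for which windows a regulator exists. An obvious necessary condition is that one exists for each constant period in the window. There is little reason to expect the converse, because the stability of a sampled-data loop cannot be inferred from its stability at constant periods \cite{Hetel,SL}.

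The difficulty is that a sum of several modes might vanish along an irregular sequence of instants. Determinant tests decide this for given instants \cite{FG}. The closest general results \cite{WLYGX,ZA} count zeros of exponential polynomials. They cover the windows with $T_2<2\pi/\Delta$, where $\Delta$ is the spread of the imaginary parts of the eigenvalues, so they require sampling above the Nyquist rate. For slower sampling, continuity gives an unspecified small window around each non-pathological period. Sampling theory has a similar divide. Gr\"ochenig's theorem \cite{Gro} covers arbitrary sequences with gaps below the Nyquist period, whereas sub-Nyquist results concern uniform, periodic or specially constructed sequences \cite{VSW,LV,BV}.

\subsection{Contribution}
We show that the whole interval between two consecutive pathological periods is safe for aperiodic sampling.
\begin{enumerate}
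\item If $[T_1,T_2]$ contains no pathological period of an observable pair, the pair is uniformly observable along all sequences with gaps in $[T_1,T_2]$ (Theorem~\ref{th:KHN}). Unstable modes, Jordan blocks and several outputs are allowed. For one output the condition is also necessary.
\item For single-output plants, stable plants and generic multi-output plants (Assumption~\ref{as:1}), robust regulation is solvable on a window if and only if it is solvable for each constant period in it (Theorem~\ref{th:main}). The equivalence fails for a non-generic plant with two outputs.
\item If a compact spectrum is free of aliasing for every constant period in the window, then every two-sided sequence with gaps in the window is a set of stable sampling for it. The bounds depend only on the window and the guard band (Theorem~\ref{th:band}).
\end{enumerate}
To our knowledge these statements, and the identity behind them (Lemma~\ref{lem:id}), are new. The regulator itself is assembled from known parts: an internal model at the plant input \cite{Johnson,FW} and a Kalman-like observer with exponential forgetting \cite{HL,NHA}. Unlike the gains in \cite{BFY}, its gain depends on the past sampling instants. We show that a constant gain suffices for stable plants with diagonalizable exosystems.

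Section~\ref{sec:form} describes the setting and the solvability conditions. Section~\ref{sec:outline} constructs the regulator. Section~\ref{sec:main} proves the first two results and gives examples. Section~\ref{sec:band} treats multiband signals, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
The spectrum, transpose and conjugate transpose of a matrix $M$ are $\sigma(M)$, $M^\T$ and $M^*$. The closed right half-plane is $\mathbb{C}_+$, and $\col$ stacks its arguments. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2(\R)$ norm of a function. The Fourier transform is $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Throughout, $\I=[T_1,T_2]$ with $0<T_1\le T_2$. A sequence $\{t_k\}_{k\ge1}$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le t_1\le T_2,\qquad h_k:=t_{k+1}-t_k\in\I\quad\text{for all }k.
\end{equation}
For two-sided sequences $\{t_k\}_{k\in\Z}$ only the second condition is imposed.

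\subsection{Preliminaries on Hybrid Systems}
We consider left-continuous solutions of
\begin{equation}\label{eq:hy}
\dot\zeta=M\zeta\quad(t\ne t_k),\qquad \zeta(t_k^+)=M_k\zeta(t_k),
\end{equation}
where the $M_k$ may depend on the admissible sequence but are uniformly bounded.

\begin{definition}
System \eqref{eq:hy} is \emph{uniformly exponentially stable} (UES) if there are $\kappa,a>0$ such that $\|\zeta(t)\|\le\kappa e^{-a(t-s)}\|\zeta(s)\|$ for all admissible sequences, all $t\ge s\ge0$ and all solutions starting at time $s$.
\end{definition}

Two standard facts will be used. First, UES persists under uniformly small perturbations of $M$ and $M_k$. Indeed, take $\tau$ with $\kappa e^{-a\tau}\le1/4$. Transition matrices over a time $\tau$ are products of boundedly many bounded factors, so their norms stay below $1/2$ after a small perturbation. Second, a block triangular system with UES diagonal blocks is UES, since rescaling the blocks makes the coupling small.

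\section{Problem Formulation}\label{sec:form}
As in \cite{BFY}, the plant and the exosystem are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Ew,\qquad e=Cx-Fw,\qquad \dot w=Sw,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $e\in\R^p$, $w\in\R^q$ and $\sigma(S)\subset i\R$. The only measurements are the values $e(t_k)$ along an admissible sequence that is not known in advance. A \emph{regulator} is a system of any finite order of the form
\begin{equation}\label{eq:class}
\dot\xi=A_c\xi\quad(t\neq t_k),\qquad \xi(t_k^+)=H_k\xi(t_k)+L_ke(t_k),\qquad u=C_c\xi,
\end{equation}
where $H_k$ and $L_k$ are uniformly bounded functions of $t_1,\dots,t_k$.

\begin{problem}\label{pb}
Given $\I$, find a regulator and a neighborhood of $(A,B,C)$ such that, for every plant in this neighborhood:
\begin{enumerate}
\item the closed loop with $w=0$ is UES;
\item for all $E,F$, all admissible sequences and all initial conditions, $e(t)\to0$ as $t\to\infty$, and $(x,\xi)$ is bounded if $w$ is bounded.
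\end{enumerate}
\end{problem}
Regulation with a constant period $h$ is the case $\I=[h,h]$.

\subsection{Solvability Conditions}
\begin{definition}
Two distinct numbers $\lambda,\mu\in\mathbb{C}$ \emph{alias} if $(\lambda-\mu)h\in2\pi i\Z$ for some $h\in\I$.
\end{definition}
Thus $\I$ contains no pathological period of a matrix exactly when no two of its eigenvalues alias. Consider the following conditions.
\begin{itemize}
\item[(C1)] $(A,B)$ is stabilizable.
\item[(C2)] $\rk\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}=n+p$ for all $\lambda\in\sigma(S)$.
\item[(C3)] The discrete-time pair $(e^{Ah},C)$ is detectable for every $h\in\I$.
\item[(C4)] No eigenvalue of $S$ aliases with an eigenvalue of $S$ or of $A$.
\end{itemize}
For any square matrix $M$ and $h>0$, the Jordan form gives
\begin{equation}\label{eq:eig}
\ker(e^{Mh}-\rho I)=\bigoplus_{\lambda:\ e^{\lambda h}=\rho}\ker(M-\lambda I).
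\end{equation}
Hence (C3) amounts to detectability of $(A,C)$ together with a rank test at the finitely many pathological periods of $A$ in $\I$. All four conditions are therefore finite tests, and they involve constant periods only. Their sufficiency will be proved under the following assumption.

\begin{assumption}\label{as:1}
At least one of the following holds:
\begin{itemize}
\item[(a)] $p=1$;
\item[(b)] no two distinct pairs of nonreal conjugate eigenvalues of $A$ have the same nonnegative real part;
\item[(c)] no two eigenvalues of $A$ in $\mathbb{C}_+$ alias.
\end{itemize}
\end{assumption}
Item (b) holds for all Hurwitz $A$ and for all $A$ outside a proper algebraic set. The assumption does not restrict $S$.

\section{Solution Outline}\label{sec:outline}
In this section we suppose that (C1) and (C2) hold and that $(A,C)$ is detectable. The window $\I$ is not used.

\subsection{Proposed Controller}
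Let $G_0\in\R^{d\times d}$ be the companion matrix, with ones on the superdiagonal, of the minimal polynomial of $S$. Put $G=I_p\otimes G_0$. For $\lambda\in\sigma(S)$, let the $p$ columns of $V_\lambda$ be a basis of $\ker(G-\lambda I)$, chosen with $V_{\bar\lambda}=\overline{V_\lambda}$.

By detectability, the first $n$ columns of the matrix in (C2) are independent. So $p$ of the remaining columns complete them to a basis. In other words, there are real $m\times p$ matrices $Q_\lambda=Q_{\bar\lambda}$ with
\begin{equation}\label{eq:square}
\det\begin{bmatrix}A-\lambda I&BQ_\lambda\\C&0\end{bmatrix}\neq0,\qquad\lambda\in\sigma(S).
\end{equation}
The columns of all the $V_\lambda$ together are independent, so there is a real $\Gamma$ with $\Gamma V_\lambda=Q_\lambda$ for every $\lambda$. Define
\[
A_e=\begin{bmatrix}A&B\Gamma\\0&G\end{bmatrix},\qquad C_e=\begin{bmatrix}C&0\end{bmatrix}.
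\]
This pair is detectable. Indeed, let $\col(x,z)\in\ker C_e\cap\ker(A_e-\lambda I)$ with $\lambda\in\mathbb{C}_+$. If $z\ne0$, then $\lambda\in\sigma(S)$ and $z=V_\lambda a$ with $a\neq0$, contradicting \eqref{eq:square}. Hence $z=0$, and $x=0$ by detectability of $(A,C)$.

Choose a real nonsingular $[U\ \ U_s]$ with $A_eU=UA_u$ and $A_eU_s=U_sA_s$, where $\sigma(A_u)\subset\mathbb{C}_+$ and $A_s$ is Hurwitz. With $C_u=C_eU$, the pair $(A_u,C_u)$ is observable. Take any $K$ such that $A+BK$ is Hurwitz, and any $\alpha>0$. The regulator has state $\xi=\col(\hat x,z)$ and is given by
\begin{equation}\label{eq:reg}
\begin{cases}
\dot{\hat x}=(A+BK)\hat x,\qquad \dot z=Gz,& t\neq t_k,\\
\xi(t_k^+)=\xi(t_k)+L_k\big(e(t_k)-C\hat x(t_k)\big),&\\
u=K\hat x-\Gamma z.&
\end{cases}
\end{equation}
Its gain is $L_k=UP(t_k^+)^{-1}C_u^\T$, where
\begin{equation}\label{eq:P}
\dot P=-\alpha P-A_u^\T P-PA_u,\qquad P(t_k^+)=P(t_k)+C_u^\T C_u,\qquad P(0)=I.
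\end{equation}

\subsection{Hybrid Modeling}
Let $w=0$ and write $\varepsilon=\col(\hat x-x,z)=U\varepsilon_u+U_s\varepsilon_s$. Then $\dot\varepsilon=A_e\varepsilon$ and $e-C\hat x=-C_e\varepsilon$. With $P_k=P(t_k^+)$, the nominal closed loop becomes
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot\varepsilon_s&=A_s\varepsilon_s,&\varepsilon_s^+&=\varepsilon_s,\\
\dot\varepsilon_u&=A_u\varepsilon_u,&\varepsilon_u^+&=(I-P_k^{-1}C_u^\T C_u)\varepsilon_u-P_k^{-1}C_u^\T C_eU_s\varepsilon_s,\\
\dot{\hat x}&=(A+BK)\hat x,\qquad&\hat x^+&=\hat x-[I\ \ 0]L_kC_e\varepsilon.
\end{aligned}
\end{equation}

\section{Main Results}\label{sec:main}
The analysis is organized around the following property of a pair $(\sA,\sC)$. Theorem~\ref{th:suff} shows by standard arguments that it yields regulation. The main step is Theorem~\ref{th:KHN}, which shows when it holds.

\begin{property}\label{pr}
There are an integer $N$ and a number $c>0$ such that, for all admissible sequences and all vectors $v$,
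\[
\sum_{k=1}^{N}\big\|\sC e^{\sA(t_k-t_1)}v\big\|^2\ge c\|v\|^2 .
\]
\end{property}
By a time shift, the same bound then holds for any $N$ consecutive samples.

\begin{theorem}\label{th:suff}
Let (C1) and (C2) hold, let $(A,C)$ be detectable, and let $(A_u,C_u)$ have Property~\ref{pr}. Then \eqref{eq:reg}--\eqref{eq:P} solves Problem~\ref{pb}, and $e$ decays exponentially. If $A$ is Hurwitz and $S$ is diagonalizable, the same is true with a constant gain that does not depend on $\I$.
\end{theorem}

\begin{proof}
\emph{Stability.} With $\Psi(s)=e^{-(A_u+\alpha I/2)s}$,
\[
P(t)=\Psi(t)^\T\Psi(t)+\sum_{t_k<t}\Psi(t-t_k)^\T C_u^\T C_u\Psi(t-t_k).
\]
Since $\Psi$ decays exponentially and $h_k\ge T_1$, $P$ is bounded above. It is also bounded below by a positive multiple of $I$. For $t\le t_N\le NT_2$ this follows from the first term. For $t>t_N$ it follows from Property~\ref{pr} applied to the last $N$ samples, which lie in $[t-NT_2,t)$. Both bounds are uniform over admissible sequences, so the $L_k$ are uniformly bounded.

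Consider the $\varepsilon_u$ block of \eqref{eq:cl} with $\varepsilon_s=0$, and let $V=\varepsilon_u^\T P\varepsilon_u$. Along flows, $\dot V=-\alpha V$. At a jump, $\varepsilon_u^+=P_k^{-1}P(t_k)\varepsilon_u$, and $P_k\ge P(t_k)$ gives
\[
V^+=\varepsilon_u^\T P(t_k)P_k^{-1}P(t_k)\varepsilon_u\le V .
\]
So this block is UES. By triangularity \eqref{eq:cl} is UES, and so is the closed loop with any plant $(\tilde A,\tilde B,\tilde C)$ close enough to $(A,B,C)$.

\emph{Regulation.} The solutions of $Z_0S=G_0Z_0$ are $Z_0=\col(r,rS,\dots,rS^{d-1})$ with $r$ an arbitrary row. Hence $\mathcal Z=\{Z:ZS=GZ\}$ has dimension $pq$, and
\[
(X,Z)\mapsto(XS-AX+B\Gamma Z,\ CX),\qquad \R^{n\times q}\times\mathcal Z\to\R^{n\times q}\times\R^{p\times q},
\]
is a linear map between spaces of equal dimension. If $(X,Z)$ is in its kernel, then $\Pi=\col(-X,Z)$ satisfies $A_e\Pi=\Pi S$ and $C_e\Pi=0$. The range of $\Pi$ is then an unobservable invariant subspace with imaginary spectrum, so $\Pi=0$ by detectability. The map is therefore bijective, and it remains so for nearby plants. Thus, for all $E,F$, there are $X,Z$ with
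\[
XS=\tilde AX-\tilde B\Gamma Z+E,\qquad \tilde CX=F,\qquad ZS=GZ .
\]
Then $(x,\hat x,z)=(Xw,0,Zw)$ is a closed-loop solution with $e\equiv0$. Any other solution differs from it by a solution of the UES loop with $w=0$. This proves the first claim.

\emph{Constant gain.} If $A$ is Hurwitz and $S$ is diagonalizable, then $A_u$ is similar to $G$, and $U$ can be chosen to make $A_u$ skew-symmetric. Replace $P_k$ by $I+C_u^\T C_u$. In the $\varepsilon_u$ block, flows now preserve the norm. Jumps multiply by $(I+C_u^\T C_u)^{-1}$, which fixes each vector of $\ker C_u$ and strictly shortens every other vector. By Property~\ref{pr}, any $N$ successive jumps strictly shorten every nonzero solution. The contraction factor is uniform because $\I^{N-1}$ and the unit sphere are compact. The rest of the proof is unchanged.
\end{proof}

\subsection{A Summation Identity}
To establish Property~\ref{pr}, we look for a quantity that increases from one zero of a nonnegative function to the next, whatever the distance $h\in\I$ between them. For a fixed $h$, a trapezoidal sum for the Hilbert transform does this. The key observation is that, in the absence of aliasing, this sum does not depend on $h$. It therefore plays the role of a Lyapunov function common to all periods in the window.

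\begin{lemma}\label{lem:id}
Let $g\ge0$ be continuous and integrable on $\R$. Suppose that $\hat g$ has compact support and vanishes on
\[
\mathcal R=\{2\pi r/h:\ r\in\Z\setminus\{0\},\ h\in\I\}.
\]
Then, for every two-sided admissible sequence,
\begin{equation}\label{eq:id}
\sum_{k\in\Z}\ \sum_{\ell\in\Z\setminus\{0,1\}}\frac{g(t_k+\ell h_k)}{\ell(\ell-1)}
=2\sum_{k\in\Z}g(t_k)+\sum_{k\in\Z}(h_k-h_{k-1})\,g'(t_k),
\end{equation}
and all series converge absolutely. In particular, if $g(t_k)=0$ for all $k$, then $g\equiv0$.
\end{lemma}

\begin{proof}
We have $g=g*\vartheta$ for a Schwartz function $\vartheta$ with $\hat\vartheta=1$ on the support of $\hat g$. Hence $g$ is smooth and
\[
\sum_{j\in\Z}\ \max_{[j,j+1]}\big(|g|+|g'|\big)<\infty .
\]
So the sums of $|g|$ and $|g'|$ over $T_1$-separated sets are uniformly bounded. Moreover, the series in $\ell$ below converge uniformly for $h\in\I$ and $t$ in bounded sets, which justifies the termwise differentiations.

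For $h\in\I$, the $h$-periodic function $\sum_\ell g(t+\ell h)$ has Fourier coefficients $\hat g(2\pi r/h)/h$, and these vanish for $r\neq0$. Therefore
\begin{equation}\label{eq:poisson}
\sum_{\ell\in\Z}g(t+\ell h)=\frac1h\int_\R g,\qquad \sum_{\ell\in\Z}g'(t+\ell h)=0 .
\end{equation}
Define
\[
\Phi(t,h)=h\,g'(t)+\sum_{\ell\neq0}\frac{g(t+\ell h)}{\ell}.
\]
By \eqref{eq:poisson}, $\partial_h\Phi=\sum_{\ell\in\Z}g'(t+\ell h)=0$. As $\I$ is an interval, $\Phi(t,h)=\Phi(t)$ is independent of $h\in\I$. We may thus evaluate both $\Phi(t_k)$ and $\Phi(t_{k+1})$ with $h=h_k$. Since $\frac1{\ell-1}-\frac1\ell=\frac1{\ell(\ell-1)}$, this gives
\begin{equation}\label{eq:step}
\Phi(t_{k+1})-\Phi(t_k)=\sum_{\ell\ne0,1}\frac{g(t_k+\ell h_k)}{\ell(\ell-1)}-g(t_k)-g(t_{k+1})+h_k\big(g'(t_{k+1})-g'(t_k)\big).
\end{equation}
Also $\Phi(t)\to0$ as $|t|\to\infty$: each term tends to zero, and the terms with $|\ell|>L$ contribute $O(1/L)$ uniformly in $t$. Summing \eqref{eq:step} over $k$ yields \eqref{eq:id}. Its left side has nonnegative terms, because $\ell(\ell-1)>0$ for $\ell\ne0,1$, so it too converges absolutely.

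If $g(t_k)=0$ for all $k$, then $g'(t_k)=0$ since $g\ge0$. Every term on the left of \eqref{eq:id} then vanishes. Thus $g(t_0+\ell h_0)=0$ for all $\ell\in\Z$, and \eqref{eq:poisson} gives $\int g=0$.
\end{proof}

\subsection{The Kalman--Ho--Narendra Criterion on a Window}
\begin{theorem}\label{th:KHN}
Let $(\sA,\sC)$ be observable.
\begin{itemize}
\item[(a)] If no two eigenvalues of $\sA$ alias, then Property~\ref{pr} holds. If $\sC$ has one row, the converse is also true.
\item[(b)] More generally, put $\mathcal Y_\lambda=\sC\ker(\sA-\lambda I)$. Suppose that for each $\varrho\in\R$ there is a Hermitian $W_\varrho>0$ such that $\mathcal Y_\lambda$ and $\mathcal Y_\mu$ are $W_\varrho$-orthogonal whenever $\lambda,\mu$ are aliasing eigenvalues with real part $\varrho$. Then Property~\ref{pr} holds.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (b) by contradiction. Its case $W_\varrho=I$ gives the first claim in (a).

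\emph{Step 1: an output that vanishes at all samples.} If Property~\ref{pr} fails, then for each $N$ there are a unit vector and an admissible sequence with $t_1=0$ for which the sum in Property~\ref{pr} is below $1/N$. Along a diagonal subsequence, the vectors and each of the gaps converge. We obtain $v\ne0$ and an admissible sequence such that $y(t)=\sC e^{\sA t}v$ vanishes at every $t_k$, $k\ge1$.

\emph{Step 2: the dominant part.} Write $v=\sum_\lambda v_\lambda$ along the generalized eigenspaces of $\sA$. Let $\varrho$ be the largest real part of an eigenvalue with $v_\lambda\ne0$, and let $\Lambda$ be the set of eigenvalues with real part $\varrho$. Let $\nu$ be the largest integer such that $(\sA-\lambda I)^\nu v_\lambda\neq0$ for some $\lambda\in\Lambda$. Put
\[
c_\lambda=\sC(\sA-\lambda I)^\nu v_\lambda/\nu!,\qquad\omega_\lambda=\im\lambda,\qquad\lambda\in\Lambda .
\]
By the choice of $\nu$, each $(\sA-\lambda I)^\nu v_\lambda$ lies in $\ker(\sA-\lambda I)$. Hence $c_\lambda\in\mathcal Y_\lambda$, and by observability the $c_\lambda$ are not all zero. As $t\to\infty$,
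\[
t^{-\nu}e^{-\varrho t}y(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{i\omega_\lambda t}+o(1).
\]
Consequently $\sum_{\lambda\in\Lambda}c_\lambda e^{i\omega_\lambda t_k}\to0$ as $k\to\infty$.

\emph{Step 3: a two-sided sequence of zeros.} By another diagonal argument, choose $k_j\to\infty$ such that $e^{i\omega_\lambda t_{k_j}}\to\zeta_\lambda$ for each $\lambda\in\Lambda$, and $t_{k_j+k}-t_{k_j}\to s_k$ for each $k\in\Z$. Then $\{s_k\}_{k\in\Z}$ is admissible and $|\zeta_\lambda|=1$. The function
\[
f(t)=\sum_{\lambda\in\Lambda}\zeta_\lambda c_\lambda e^{i\omega_\lambda t}
\]
is not identically zero, and by Step 2 it vanishes at every $s_k$.

\emph{Step 4: the contradiction.} Expand $f^*W_\varrho f\ge0$ as a trigonometric polynomial. The term indexed by $(\lambda,\mu)$ has frequency $\omega_\mu-\omega_\lambda$. This frequency lies in $\mathcal R$ only if $\lambda$ and $\mu$ alias, and then $c_\lambda^*W_\varrho c_\mu=0$. So the finitely many frequencies that occur lie outside the closed set $\mathcal R$. The Fourier transform of the integrable function $(\sin(\epsilon t)/t)^2$ is supported in $[-2\epsilon,2\epsilon]$. Hence, for small $\epsilon>0$,
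\[
g(t)=f(t)^*W_\varrho f(t)\,\big(\sin(\epsilon t)/t\big)^2
\]
satisfies the hypotheses of Lemma~\ref{lem:id}. It vanishes at every $s_k$, so $g\equiv0$ and $f\equiv0$, a contradiction.

For the converse in (a), let $\lambda\neq\mu$ satisfy $e^{\lambda h}=e^{\mu h}$ with $h\in\I$. Scale corresponding eigenvectors $v,v'$ so that $\sC v=\sC v'=1$. Then $\sC e^{\sA kh}(v-v')=0$ for all $k$.
\end{proof}

The controllability statement of \cite{KHN}, for inputs held constant between samples, extends as well.

\begin{corollary}
Let $(A,B)$ be real and controllable, and let no two eigenvalues of $A$ alias. Then there is $N$ such that, for every admissible sequence, the system $x_{k+1}=e^{Ah_k}x_k+\int_0^{h_k}e^{As}ds\,Bu_k$ is controllable in $N$ steps.
\end{corollary}

\begin{proof}
The pair $\sA=\left[\begin{smallmatrix}-A^\T&0\\B^\T&0\end{smallmatrix}\right]$, $\sC=[0\ \ I]$ is observable. No two eigenvalues of $\sA$ alias, since an eigenvalue of $A$ that aliases with $0$ also aliases with its own conjugate. Take $N$ from Theorem~\ref{th:KHN} and shift time so that $t_1=0$. If controllability fails, some $v\neq0$ satisfies $v^\T\int_{t_k}^{t_{k+1}}e^{-As}B\,ds=0$ for all $k\le N$. Then $\sC e^{\sA t}\col(v,0)=\int_0^tB^\T e^{-A^\T s}v\,ds$ vanishes at $t_1,\dots,t_N$, contradicting Property~\ref{pr}.
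\end{proof}

\subsection{Exact Solvability of the Regulation Problem}
\begin{theorem}\label{th:main}
Consider the following statements:
\begin{itemize}
\item[(i)] Problem~\ref{pb} is solvable on $\I$;
\item[(ii)] for each $h\in\I$, Problem~\ref{pb} is solvable on $[h,h]$, by a regulator that may depend on $h$;
\item[(iii)] conditions (C1)--(C4) hold.
\end{itemize}
For every plant, (i)$\Rightarrow$(ii)$\Leftrightarrow$(iii). Under Assumption~\ref{as:1} all three are equivalent, and when they hold the regulators of Theorem~\ref{th:suff} solve Problem~\ref{pb} on $\I$.
\end{theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} A sequence admissible for $[h,h]$ is admissible for $\I$.

\emph{(ii)$\Rightarrow$(iii).} Fix $h\in\I$, a regulator for this period, the nominal plant and $t_k=kh$. By linearity we may use complex solutions. Call a solution of \eqref{eq:plant} with $u=0$ \emph{silent} if $e(kh)=0$ for all $k$. Together with $\xi=0$, a silent solution solves the closed loop.

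If (C1) fails, an uncontrollable mode does not decay. If $(e^{Ah},C)$ is not detectable, some silent solution with $w=0$ does not decay. Both contradict UES.

Suppose (C2) fails at $\lambda$, and let $Sv=\lambda v$ with $v\neq0$. There is $(\eta,\theta)\neq0$ with $\eta^*(A-\lambda I)+\theta^*C=0$ and $\eta^*B=0$. Choose real $E,F$ with $b:=(\eta^*E-\theta^*F)v\ne0$, and let $w=e^{\lambda t}v$. Then
\[
\frac{d}{dt}\big(e^{-\lambda t}\eta^*x(t)\big)=b-e^{-\lambda t}\theta^*e(t)\to b .
\]
So $x$ is unbounded although $w$ is bounded, a contradiction.

Suppose next that $Sv=\lambda v$ with $v\ne0$, and that $e^{\lambda h}=e^{\mu h}$ for some $\mu\in\sigma(S)\cup\sigma(A)$, $\mu\neq\lambda$. Take $E=0$. In each case below we find a silent solution whose error does not tend to zero.
\begin{itemize}
\item Let $Sv'=\mu v'$ with $v'\neq0$. Choose a real row $r$ that annihilates neither $v$ nor $v'$, and rescale so that $rv=rv'=1$. Take $F=cr$ with $0\ne c\in\R^p$, $x=0$ and $w=e^{\lambda t}v-e^{\mu t}v'$. The error is $c(e^{\mu t}-e^{\lambda t})$.
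\item Let $Ax_0=\mu x_0$ with $x_0\neq0$, and let $\lambda\ne0$. By detectability, $c:=Cx_0\neq0$. Since $v$ and $\bar v$ are independent, there is a real $F$ with $Fv=c$. Then $x=e^{\mu t}x_0$ and $w=e^{\lambda t}v$ give the error $c(e^{\mu t}-e^{\lambda t})$.
\item Let $x_0$ and $c$ be as before, with $\lambda=0$. Take $v$ real, $Fv=\re c$, $w=v$ and $x=\re(e^{\mu t}x_0)$. The error $\re(ce^{\mu t})-\re c$ is nonconstant and $h$-periodic, and it vanishes at $0$.
\end{itemize}
As $h\in\I$ was arbitrary, (C1)--(C4) hold.

\emph{(iii)$\Rightarrow$(ii).} By (C3), $(A,C)$ is detectable, so Section~\ref{sec:outline} applies. We have $\sigma(A_u)=(\sigma(A)\cap\mathbb{C}_+)\cup\sigma(S)$. By (C4), any two aliasing eigenvalues of $A_u$ lie in $\sigma(A)\setminus\sigma(S)$. For such an eigenvalue, $\ker(A_e-\lambda I)=\ker(A-\lambda I)\times\{0\}$, so
\[
\mathcal Y_\lambda:=C_u\ker(A_u-\lambda I)=C\ker(A-\lambda I).
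\]
Condition (C3) and \eqref{eq:eig} now give the following fact.
\begin{itemize}
\item[($*$)] If $h\in\I$ and several distinct eigenvalues $\lambda$ of $A_u$ have the same value $e^{\lambda h}$, then their spaces $\mathcal Y_\lambda$ are nonzero and their sum is direct.
\end{itemize}
By ($*$), \eqref{eq:eig} and observability of $(A_u,C_u)$, the pair $(e^{A_uh},C_u)$ passes the Hautus test for each $h\in\I$. This is Property~\ref{pr} on $[h,h]$, and Theorem~\ref{th:suff} gives (ii).

\emph{(iii)$\Rightarrow$(i) under Assumption~\ref{as:1}.} In case (a), ($*$) excludes aliasing in $\sigma(A_u)$, since $\mathbb{C}$ does not contain two independent nonzero subspaces. In case (c), aliasing is excluded by hypothesis and (C4).

In case (b), fix $\varrho\ge0$. The aliasing eigenvalues with real part $\varrho$ are among three numbers $\varrho$, $\varrho\pm i\omega$. If $\varrho$ is one of them, then $\omega h\in2\pi\Z$ for some $h\in\I$, and all three numbers have the same $e^{\lambda h}$. Otherwise only the pair $\varrho\pm i\omega$ can be involved. Either way, ($*$) shows that the sum of the corresponding spaces $\mathcal Y_\lambda$ is direct. These spaces are therefore mutually orthogonal for some Hermitian $W_\varrho>0$.

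In all three cases Theorem~\ref{th:KHN} gives Property~\ref{pr} for $(A_u,C_u)$ on $\I$, and Theorem~\ref{th:suff} completes the proof.
\end{proof}

\subsection{Illustrative Examples}
\emph{Example 1.} The plant of \cite{BFY} has
\[
A=\begin{bmatrix}-2&1\\0&-0.8\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}10&0\end{bmatrix},\qquad\sigma(S)=\{\pm i\},
\]
and a design is reported there for the window $[0.1,0.3]$. The plant is stable and has no zeros, so (C1)--(C3) hold. By Theorem~\ref{th:main}, regulation is possible exactly when $\I$ contains no multiple of $\pi$. One regulator with constant matrices works on all these windows.

Now enlarge the exosystem to a diagonalizable $S$ with $\sigma(S)=\{0,\pm i,\pm i\sqrt2\}$. The excluded periods are the multiples of $\pi$, $\pi/\sqrt2$ and $2\pi/(\sqrt2\pm1)$, namely $2.22,\ 2.60,\ 3.14,\ 4.44,\ 5.21,\dots$ to two decimals. Counting zeros covers only windows below the first of them. Theorem~\ref{th:main} shows, for instance, that the gaps may vary arbitrarily in $[3.2,4.4]$, whereas no regulator exists for $[2.2,2.3]$.

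\emph{Example 2 (Assumption~\ref{as:1} cannot be omitted).} Let $O=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and
\[
A=\diag(O,2O),\quad B=I_4,\quad C=\begin{bmatrix}7&0&2&0\\0&-1&0&2\end{bmatrix},\quad S=\tfrac12O,\quad \I=[2.6,3.7].
\]
Conditions (C1) and (C2) are clear. Condition (C4) holds because $\omega\I$ contains no multiple of $2\pi$ for $\omega\in\{\frac12,1,\frac32,\frac52\}$. The only pathological period of $A$ in $\I$ is $\pi$, where $e^{A\pi}=\diag(-I,I)$. Both $2\times2$ blocks of $C$ are nonsingular, so (C3) holds. Regulation is therefore possible for every constant period in $\I$.

However, the free solution $x=\col(\cos t,\sin t,\cos2t,\sin2t)$ has output
\[
Cx(t)=(4\cos t-1)\,\col(\cos t+2,\ \sin t).
\]
The positive zeros of $4\cos t-1$ form an admissible sequence, with gaps alternating between $2\pi-2\arccos\frac14\approx3.65$ and $2\arccos\frac14\approx2.64$. Along it, with $w=0$, all samples vanish. No regulator can make this loop UES.

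\section{Signals with Multiband Spectrum}\label{sec:band}
The constants in Theorem~\ref{th:KHN} come from compactness. For undamped signals, the full identity \eqref{eq:id} gives explicit constants, even when the finitely many frequencies are replaced by whole bands. For a nonempty compact $\Omega\subset\R$, let $PW_\Omega$ be the space of continuous $f\in L^2(\R)$ with $\hat f$ supported in $\Omega$. Define the normalized \emph{guard band}
\[
\delta=\min\Big\{\Big|\frac{h(\lambda-\mu)}{2\pi}-r\Big|:\ \lambda,\mu\in\Omega,\ h\in\I,\ r\in\Z\setminus\{0\}\Big\}\in[0,1].
\]
Then $\delta>0$ exactly when, for each constant period $h\in\I$, the translates $\Omega+2\pi r/h$, $r\in\Z$, are disjoint.

\begin{theorem}\label{th:band}
If $\delta>0$, then for every two-sided admissible sequence and every $f\in PW_\Omega$,
\[
\frac{\delta^2}{34\,T_2}\,\|f\|^2\ \le\ \sum_{k\in\Z}|f(t_k)|^2\ \le\ \frac{5}{\delta\,T_1}\,\|f\|^2 .
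\]
\end{theorem}

\begin{proof}
Multiplying $f$ by an exponential, we may assume $\min\Omega=0$. The function $g=|f|^2$ satisfies the hypotheses of Lemma~\ref{lem:id}, since $\hat g$ is supported in $\Omega-\Omega$. Let $R$ be the left side of \eqref{eq:id}, and put
\[
Y=\sum_kg(t_k),\qquad D(t,h)=\sum_{\ell\ne0}\frac{g(t+\ell h)}{\ell^2},\qquad
D=\sum_k\big(D(t_k,h_k)+D(t_k,h_{k-1})\big).
\]
For $\ell\neq0,1$ we have $\ell^{-2}+(\ell-1)^{-2}\le\frac52\cdot\frac{1}{\ell(\ell-1)}$. Applying this to $D(t_k,h_k)+D(t_{k+1},h_k)$ and summing over $k$ gives
\begin{equation}\label{eq:DR}
D\le2Y+\tfrac52R<\infty .
\end{equation}
We bound $D$ in terms of $Y$, and then $\|f\|^2$ in terms of $Y$ and $D$.

\emph{Step 1: the folded spectrum.} For $\lambda\in\Omega$ and $h\in\I$, the number $h\lambda/2\pi\ge0$ stays at distance at least $\delta$ from the positive integers. So $r(\lambda)=\lfloor h\lambda/2\pi\rfloor$ is independent of $h$, and
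\[
\varphi_h(\lambda):=h\lambda-2\pi r(\lambda)\in[0,2\pi(1-\delta)].
\]
The difference $\varphi_h(\lambda)-\varphi_h(\mu)$ equals $h(\lambda-\mu)$ if $r(\lambda)=r(\mu)$, and has modulus at least $2\pi\delta$ otherwise. Hence $\varphi_h$ is injective. By continuity in $h$, the order it induces on $\Omega$ does not depend on $h$.

In this order, split $\Omega$ into maximal consecutive runs on which $r$ is constant. Images of different runs are at least $2\pi\delta$ apart, so there are finitely many runs $\Omega_1,\dots,\Omega_J$, with values $r_1,\dots,r_J$. Let $I_j(h)$ be the closed convex hull of $\varphi_h(\Omega_j)$. On the circle $\R/2\pi\Z$, the arcs $I_1(h),\dots,I_J(h)$ follow one another and are separated by $J$ gaps, each of length at least $2\pi\delta$. In particular,
\[
\beta:=\frac{1}{J\delta}\ge1 .
\]

\emph{Step 2: periodic multipliers.} Let $\chi$ be $2\pi$-periodic and Lipschitz, with Fourier coefficients $\chi_\ell$. Put $[\chi]^2=\frac1{2\pi}\int_0^{2\pi}|\chi'|^2=\sum_\ell\ell^2|\chi_\ell|^2$. The Fourier series converges absolutely, so
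\[
f_{\chi,h}(t):=\frac1{2\pi}\int_\Omega\chi(h\lambda)\hat f(\lambda)e^{i\lambda t}d\lambda=\sum_\ell\chi_\ell f(t+\ell h).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mult}
|f_{\chi,h}(t)-\chi_0f(t)|\le[\chi]\sqrt{D(t,h)} .
\end{equation}

\emph{Step 3: the bound on $D$.} Let $\psi_h$ be the real, continuous, $2\pi$-periodic function that equals $\theta-2\pi j/J$ for $\theta\in I_j(h)$ and is affine on the gaps. On a gap of length $a$, including the last one, its slope is $1-2\pi/(Ja)$. Therefore
\[
[\psi_h]^2=-1+\sum_{\text{gaps}}\frac{2\pi}{J^2a}\le\beta-1 .
\]
For $\lambda\in\Omega$ and $h,h'\in\I$ we have $\psi_h(h\lambda)-\psi_{h'}(h'\lambda)=(h-h')\lambda$. Hence
\[
(h-h')f'=i\big(f_{\psi_h,h}-f_{\psi_{h'},h'}\big).
\]
Insert this in $g'=2\re(\bar ff')$ and use \eqref{eq:mult}. The zeroth Fourier coefficients of $\psi_h$ and $\psi_{h'}$ are real, so they do not contribute to the real part. We obtain
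\[
|(h_k-h_{k-1})g'(t_k)|\le2\sqrt{(\beta-1)g(t_k)}\,\Big(\sqrt{D(t_k,h_k)}+\sqrt{D(t_k,h_{k-1})}\Big).
\]
Now \eqref{eq:id} and Cauchy--Schwarz give $R\le2Y+2\sqrt{2(\beta-1)YD}$. By \eqref{eq:DR},
\[
D\le7Y+\sqrt{50(\beta-1)YD}\le7Y+25(\beta-1)Y+\tfrac12D ,
\]
and therefore
\begin{equation}\label{eq:DY}
2Y+D\le50\beta Y .
\end{equation}

\emph{Step 4: the lower bound.} Let $h\in\I$ and $|s|\le h/2$. Let $\chi$ be the continuous $2\pi$-periodic function that equals $e^{is(\theta+2\pi r_j)/h}$ for $\theta\in I_j(h)$ and is affine on the gaps. Then $\chi(h\lambda)=e^{is\lambda}$ on $\Omega$, so $f_{\chi,h}(t)=f(t+s)$. We have $|\chi|\le1$ everywhere, $|\chi'|\le1/2$ on the arcs, and $|\chi'|\le2/a$ on a gap of length $a$. Hence $|\chi_0|\le1$ and
\[
1+[\chi]^2\le\frac54+\frac{J}{\pi^2\delta}\le1.36\,\frac J\delta .
\]
By \eqref{eq:mult} and Cauchy--Schwarz,
\[
g(t+s)\le1.36\,\frac J\delta\,\big(g(t)+D(t,h)\big).
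\]
Apply this at $t=t_k$, with $h=h_k$ for $0\le s\le h_k/2$ and with $h=h_{k-1}$ for $-h_{k-1}/2\le s\le0$. Integrating in $s$, summing over $k$ and using \eqref{eq:DY}, we get
\[
\|f\|^2\le0.68\,T_2\,\frac J\delta\,(2Y+D)\le\frac{34\,T_2}{\delta^2}\,Y .
\]

\emph{Step 5: the upper bound.} This step is standard. Write $f=\sum_jf_j$, where $\hat f_j$ is the restriction of $\hat f$ to $\Omega_j$; the $f_j$ are orthogonal. Step 1 with $h=T_2$ shows that $\Omega_j$ lies in an interval of length $2\pi/T_2$. After centering this interval by a modulation, Plancherel's theorem gives $\int|g_j'|\le(2\pi/T_2)\|f_j\|^2$ for $g_j=|f_j|^2$. The intervals $\mathcal B_k$ of length $T_1$ centered at $t_k$ do not overlap, and
\[
g_j(t_k)\le\frac1{T_1}\int_{\mathcal B_k}g_j+\frac12\int_{\mathcal B_k}|g_j'| .
\]
Hence $\sum_kg_j(t_k)\le(1+\pi)\|f_j\|^2/T_1$. It remains to use $g\le J\sum_jg_j$ and $J\le1/\delta$.
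\end{proof}

As an example, let $\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$. Then $\delta>0$ whenever
\[
\frac{(r-1)\pi}{\omega_1}<T_1\le T_2<\frac{r\pi}{\omega_2}\qquad\text{for some integer }r\ge1 .
\]
These are the interiors of the classical ranges for uniform bandpass sampling \cite{VSW}. By Theorem~\ref{th:band}, the period may change at every sample within such a window, so the instants may drift arbitrarily far from every uniform grid.

\begin{remark}
The hypothesis $\delta>0$ is close to necessary. If $\Omega\cap(\Omega+2\pi r/h)$ has positive measure for some $h\in\I$ and $r\neq0$, then a nonzero $f\in PW_\Omega$ vanishes on $h\Z$. For $\Omega=[-\omega,\omega]$ and $\omega T_2<\pi$ we have $\delta=1-\omega T_2/\pi$, and Gr\"ochenig's theorem \cite{Gro} gives the lower constant $\delta^2/T_2$. Theorem~\ref{th:band} extends that estimate to all compact spectra at the cost of the factor $34$. We do not claim that the powers of $\delta$ are optimal.
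\end{remark}

\section{Conclusion}\label{sec:conc}
Varying the sampling period within an interval that contains no pathological period cannot destroy observability. For single-output, stable and generic multi-output plants, this reduces the existence of a robust regulator under aperiodic sampling to the constant-period conditions (C1)--(C4), and one regulator works on every feasible window. The same identity gives explicit sampling inequalities for multiband signals with a positive guard band. For the exceptional multi-output plants outside Assumption~\ref{as:1}, the conditions remain necessary but need not be sufficient, and we have not given an exact test for them.

\end{document}
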